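# Optimal Adaptive Dimension Reduction for Two Zero-Mean Gaussian Graphs, up to One Linear Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the classification of zero-mean Gaussian graphs from a few linear measurements, each of which may depend on earlier outcomes and may revisit the same data. For two hypotheses and noiseless measurements, we find the optimal scheme up to one measurement. Every adaptive scheme with $k$ measurements can be simulated from the coordinates belonging to the $k$ largest and the $k$ smallest generalized eigenvalues of the covariance matrices. Conversely, an explicit two-round scheme with $k+1$ measurements extracts all the information in these coordinates. The result is non-asymptotic and holds for all priors and losses at once. It gives the optimal error exponent in closed form. We also show that two Gaussian trees connected by $m$ grafting operations can be classified without loss from $m+1$ measurements. For any number of hypotheses, with the budget imposed in expectation, convex programs determine the optimal exponent within a factor of $4$ when noiseless measurements are counted, and exactly when noisy measurements are charged by energy.

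## I. Introduction

A Gaussian graphical model describes the dependence among continuous variables by a graph. A basic task is to decide which of several given models has produced the data. When the data can be read in full, the error exponent is the smallest pairwise Chernoff information [1]. Often only a few linear combinations of the variables can be read. One then wants to know how to choose them and how much is lost.

Li, Wei, Wang and Yuan [2], [3] answered this question for two zero-mean Gaussian graphs and a fixed $N_O\times N$ matrix. They expressed Chernoff information through the generalized eigenvalues of the covariance matrices and showed that the best matrix divides its $N_O$ rows between the largest and the smallest eigenvalues. They also related these eigenvalues to topological operations on Gaussian trees. Selection rules of this kind go back to Kadota and Shepp [4] and have been extended to other divergences [5]. For unequal means, Chen and Kortje [6] give projections suited to two parameter regimes.

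These works fix the measurements in advance, but a sensor may also choose each measurement after seeing the earlier ones. In controlled sensing, where every action draws a fresh observation, this does not improve the fixed-length exponent for two hypotheses [7], [8]. That theory does not cover repeated measurements of one vector, because they are dependent. For repeated measurements, greedy rules have been proposed in [9]–[11], without a proof that they minimize the classification error. Adaptive sampling of coordinates is also known to help in detecting sparse correlations [12].

A simple identity shows why adaptivity can help. In suitable coordinates, the log-likelihood ratio of two zero-mean Gaussians is, up to constants,
$$\sum_j (u_j^2-v_j^2)=\sum_j (u_j-v_j)(u_j+v_j).$$
Once the differences $u_j-v_j$ are known, the whole sum is one linear measurement. So $k+1$ measurements can do the work of $2k$. The harder question is whether more rounds, or a cleverer use of the outcomes, can do better. We prove that no scheme with $k$ measurements does.

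The contributions are as follows.

1. For two zero-mean Gaussians, one explicit two-round scheme with $k+1$ noiseless measurements is at least as good as every adaptive scheme with $k$, for every prior and loss (Proposition 3). This is our main result.
2. In the same setting, we obtain the optimal exponent and the exact number of measurements needed for lossless classification, and we apply the latter to grafting chains (Propositions 4, 6 and 7). For unequal means, we determine the best Chernoff information up to one measurement (Proposition 5).
3. For $M$ zero-mean hypotheses and a budget imposed in expectation, we characterize the optimal exponent by convex programs. The characterization is within a factor of $4$ for noiseless measurements and exact for noisy measurements with an energy budget (Propositions 8 and 9).

The converse in the main result combines eigenvalue interlacing, the tool of [2], with classical decompositions of chi-squared variables [13], [14]. The $M$-ary results borrow the guess-and-verify strategy of [15], [16], a convexity theorem of Lieb [17], and a determinant relaxation related to Nikolov's [18].

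Section II gives the model. Section III contains the main result, Section IV treats lossless reduction and grafting, and Section V treats $M$ hypotheses. Section VI concludes. The proofs are in the appendices.

## II. System Model

Under hypothesis $H_i$, $1\le i\le M$, the samples $\mathbf x_1,\dots,\mathbf x_t\in\mathbb R^N$ are independent with law $N(\mathbf 0,\Sigma_i)$. The $\Sigma_i$ are known, distinct and positive definite, and the priors are positive. We write $\Theta_i=\Sigma_i^{-1}$ and
$$D(\Sigma_i\|\Sigma_j)=\tfrac12\left[\operatorname{tr}(\Theta_j\Sigma_i)-N-\ln\det(\Theta_j\Sigma_i)\right].$$
The exponent of a sequence of tests is $\liminf_t -t^{-1}\ln P_e$, where $P_e$ is the average error probability. With full observation, the best exponent is [1]
$$E_{\rm full}=\min_{i\ne j}CI(\Sigma_i\|\Sigma_j).$$
Here the Chernoff information of two densities is $CI=\max_{0\le s\le1}C_s$, with $C_s=-\ln\int p_1^sp_2^{1-s}$.

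We stack the samples into one vector $\mathbf x$, whose covariance is $I_t\otimes\Sigma_i$.

**Definition 1.** An *adaptive scheme* with $k$ measurements draws a random seed independent of $\mathbf x$ and of the hypothesis. For $j=1,\dots,k$, it chooses $\mathbf a_j$ as a measurable function of the seed and of $y_1,\dots,y_{j-1}$, and observes $y_j=\mathbf a_j^T\mathbf x$. The seed and the outcomes form the *transcript* $\mathcal T$. In a *noisy* scheme, an independent $N(0,1)$ variable is added to each $y_j$.

Schemes are noiseless unless stated otherwise. A *round* is a group of measurements chosen together. A measurement may combine several samples.

**Definition 2.** Let $M=2$. An observation with likelihood ratio $L=dP_1/dP_2$ is *at least as informative* as one with likelihood ratio $L'$ if $\mathbb E_2\phi(L)\ge\mathbb E_2\phi(L')$ for every convex $\phi$. They are *equivalent* if this holds in both directions.

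By Blackwell's theorem [19], this condition holds exactly when the second observation can be simulated from the first without knowing the hypothesis. It is also equivalent to the first observation having no larger Bayes risk for every prior and loss.

For a symmetric matrix $S$ and a subspace $V$, we write $S_V=U^TSU$, where the columns of $U$ are an orthonormal basis of $V$. The following standard fact describes what a scheme leaves unobserved.

**Proposition 1.** Let $\mathbf x\sim N(\boldsymbol\mu,\Theta^{-1})$ and $W=\{\mathbf a_1,\dots,\mathbf a_k\}^\perp$. Given $\mathcal T$, the vector $\mathbf x$ is Gaussian on the affine space $\{\mathbf a_j^T\mathbf x=y_j\text{ for all }j\}$, with precision matrix $\Theta_W$. For a noisy scheme, it is Gaussian with precision matrix $\Theta+\sum_j\mathbf a_j\mathbf a_j^T$.

Appendix A gives the proof.

## III. Generalized Eigenvalues and Adaptive Measurements

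In this section and the next, $M=2$. We state the results for one vector $\mathbf x\in\mathbb R^N$. They apply to $t$ samples by stacking.

### A. Extreme and middle generalized eigenvalues

After an invertible linear transformation, the coordinates of $\mathbf x$ are independent under both hypotheses [2, Proposition 2]. Their variances are $1$ under $H_2$, and are the eigenvalues of $\Sigma_1\Sigma_2^{-1}$ under $H_1$. We list the eigenvalues different from $1$ as
$$\alpha_1\ge\dots\ge\alpha_{n_+}>1,\qquad \beta_1\le\dots\le\beta_{n_-}<1,$$
and call their coordinates $z_j^+$ and $z_j^-$. We put $\alpha_j=1$, $z_j^+=0$ for $j>n_+$, and $\beta_j=1$, $z_j^-=0$ for $j>n_-$. With
$$u_j=\sqrt{1-1/\alpha_j}\,z_j^+,\qquad v_j=\sqrt{1/\beta_j-1}\,z_j^-,$$
the log-likelihood ratio of $\mathbf x$ is
$$\Lambda=\tfrac12\sum_j\left(u_j^2-v_j^2-\ln(\alpha_j\beta_j)\right).\tag{1}$$

We call $\mathcal E_k=(z_j^+,z_j^-)_{j\le k}$ the *extreme* coordinates. Those with $j>k$ are the *middle* coordinates.

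The next proposition says that a larger difference between two scalar Gaussians contains a smaller difference as an independent part. Let $\mathcal L(m,\nu)$ be the law, under $N(0,1)$, of the log-likelihood ratio of $N(m,\nu)$ to $N(0,1)$.

**Proposition 2.** If $\nu'\ge\nu\ge1$ or $0<\nu'\le\nu\le1$, then for every real $m$ there is a probability measure $\kappa$ such that
$$\mathcal L(m,\nu')=\mathcal L(0,\nu)*\kappa .$$

This is proved in Appendix B.

### B. The optimal scheme

**Proposition 3 (main result).** Consider two zero-mean Gaussians with positive definite covariance matrices, and let $k\ge1$.

(a) $\mathcal E_k$ is at least as informative as the transcript of every adaptive scheme with $k$ measurements.

(b) $\mathcal E_k$ is equivalent to the transcript of the two-round scheme
$$y_j=u_j-v_j\quad(1\le j\le k),\qquad y_{k+1}=\sum_{j\le k}y_j\,(u_j+v_j).\tag{2}$$

Hence, for every prior and loss, the least Bayes risk $r_k$ attainable with $k$ adaptive measurements satisfies
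$$r_{k+1}\le \operatorname{risk}(\mathcal E_k)\le r_k .$$

The idea of (a) is as follows. Whatever the transcript is, the eigenvalues of the unobserved part are at least as far from $1$ as the middle eigenvalues. By Proposition 2, the unobserved part then contains an independent copy of the middle log-likelihood ratio. This copy can be cancelled from (1). The details are in Appendix C.

For any target risk, Proposition 3 determines the least number of adaptive measurements to within one. It also identifies a case where adaptivity is useless. If $\Sigma_1-\Sigma_2$ is semidefinite, as in detecting a Gaussian signal in independent noise, then $\mathcal E_k$ has at most $k$ nonzero coordinates. Reading them is exactly optimal among all adaptive schemes with $k$ measurements.

### C. Chernoff information

A coordinate with eigenvalue $\nu$ contributes
$$c_s(\nu)=\tfrac12\left[\ln\big(s+(1-s)\nu\big)-(1-s)\ln\nu\right]$$
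to $C_s$. Let $E_{\rm fix}(N_O)$ be the exponent of the best fixed $N_O\times N$ matrix, found in [2].

**Proposition 4.** For two zero-mean Gaussians and an integer $N_O\ge1$, the best exponent of adaptive schemes with at most $tN_O$ measurements on $t$ samples is
$$E_{\rm ad}(N_O)=\max_{0\le s\le1}\sum_{j\le N_O}\big[c_s(\alpha_j)+c_s(\beta_j)\big].\tag{3}$$
Moreover, $E_{\rm fix}\le E_{\rm ad}\le2E_{\rm fix}$, and the constant $2$ cannot be lowered.

A fixed matrix must share its rows between the two ends of the spectrum, whereas (3) takes $N_O$ eigenvalues from each end.

On $t$ samples, scheme (2) applies one fixed $N_O\times N$ matrix to every sample and makes one further measurement in total. That measurement is a sum over samples, and the coefficients of each term depend only on the outcomes from the same sample. It can therefore be accumulated as the samples arrive. If samples cannot be combined, $N_O+1$ measurements per sample achieve at least (3).

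For unequal means, a similar statement holds for Chernoff information.

**Proposition 5.** Let the hypotheses be $N(\boldsymbol\mu_1,\Sigma_1)$ and $N(\boldsymbol\mu_2,\Sigma_2)$, and put $\mathbf d=\boldsymbol\mu_1-\boldsymbol\mu_2$. For $0<s<1$, define
$$G_k(s)=\frac{s(1-s)}2\,\mathbf d^T\big((1-s)\Sigma_1+s\Sigma_2\big)^{-1}\mathbf d+\sum_{j\le k}\big[c_s(\alpha_j)+c_s(\beta_j)\big].$$
Every adaptive scheme with $k$ measurements has $C_s(\mathcal T)\le G_k(s)$. For each $s$, some two-round scheme with $k+1$ measurements has $C_s(\mathcal T)\ge G_k(s)$.

Propositions 4 and 5 are proved in Appendix D.

## IV. Lossless Reduction and Grafting Chains

A scheme is *lossless* if its transcript is equivalent to $\mathbf x$. Coordinates with unit eigenvalues can be dropped without loss [2]. Adaptivity can remove nearly half of the remaining measurements.

**Proposition 6.** For two zero-mean Gaussians, the least number of measurements in a lossless adaptive scheme is
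$$\begin{cases}\max\{n_+,n_-\}+1,& n_+\ge1\text{ and }n_-\ge1,\\ \max\{n_+,n_-\},&\text{otherwise.}\end{cases}$$
The least number of rows in a lossless fixed matrix is $n_++n_-$.

In a normalized Gaussian tree, the variables have unit variance and the edges have weights in $(-1,1)$. The correlation of two nodes is the product of the weights on the path between them. A grafting operation [2] deletes an edge $(i,p)$ and inserts an edge $(i,q)$ of the same weight, where $q\ne p$ lies in the component of $p$.

**Proposition 7.** If two normalized Gaussian trees are connected by any chain of $m\ge1$ grafting operations, then there is a lossless two-round scheme with $m+1$ measurements. Its first round measures $x_p-x_q$ for each operation. If the $m$ triples $\{i,p,q\}$ are disjoint and the moved edges have nonzero weights, then $m+1$ is the minimum, and a lossless fixed matrix needs $2m$ rows.

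The operations need not be independent in the sense of [2], and the first round depends only on the topology. Both propositions are proved in Appendix E.

## V. Dimension Reduction for $M$ Hypotheses

We now allow any number of zero-mean hypotheses. In this section the budget is imposed *in expectation* under each hypothesis, as in sequential testing. For each $t$, a scheme has a finite maximum length, and steps with $\mathbf a_j=\mathbf 0$ are free. This is a weaker constraint than the hard budget of Proposition 4.

### A. A budget on the number of measurements

For $0<R\le N$, let $E_{\rm dim}(R)$ be the supremum of the exponents of schemes that use at most $tR$ noiseless measurements in expectation.

Put $\psi(h)=h$ for $0\le h\le1$ and $\psi(h)=1+\ln h$ for $h>1$. Define
$$f(S,X,\tau)=\operatorname{tr}(XS^{-1})-(2+\ln\tau)\operatorname{tr}X+\operatorname{tr}\psi\big(\tau S^{1/2}XS^{1/2}\big).$$
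With $S_{ij}=\Sigma_i^{-1/2}\Sigma_j\Sigma_i^{-1/2}$, let
$$E^*(R)=\min_i\ \max_{\substack{0\preceq X\preceq I\\ \operatorname{tr}X\le R}}\ \min_{j\ne i}\ \inf_{\tau>0}\ \tfrac12 f(S_{ij},X,\tau).$$
Since $\psi$ is concave, $f$ is concave in $X$. So each of the $M$ maximizations is a convex program in one $N\times N$ matrix.

**Proposition 8.** For all $M$, $N$ and distinct positive definite $\Sigma_1,\dots,\Sigma_M$,
$$\min\{E_{\rm full},\tfrac14E^*(R)\}\le E_{\rm dim}(R)\le\min\{E_{\rm full},E^*(R)\}.$$

We do not know whether the constant $4$ can be improved.

### B. A budget on energy

For $B>0$, let $E_{\rm en}(B)$ be the supremum of the exponents of noisy schemes with $\mathbb E_i\sum_j\|\mathbf a_j\|^2\le tB$ for every $i$. For $Q\succeq0$, define
$$\Delta_{ij}(Q)=D(\Sigma_i\|\Sigma_j)-D\big((\Theta_i+Q)^{-1}\,\|\,(\Theta_j+Q)^{-1}\big).\tag{4}$$

**Proposition 9.** Each $\Delta_{ij}$ is concave, and
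$$E_{\rm en}(B)=\min\Big\{E_{\rm full},\ \min_i\max_{Q\succeq0,\ \operatorname{tr}Q\le B}\ \min_{j\ne i}\Delta_{ij}(Q)\Big\}.$$

### C. An example

The gain from revisiting a sample can grow linearly with $M$. Take $N=M$, $\Sigma_1=I$ and
$$\Sigma_j=I+\tfrac12(\mathbf e_1\mathbf e_j^T+\mathbf e_j\mathbf e_1^T),\qquad 2\le j\le M.$$
Under $H_j$, node $1$ is attached to node $j$ with weight $1/2$, and all other weights are zero.

For every $M$, we have $E_{\rm dim}(1)\ge0.039$. Suppose instead that each sample is measured in a single round, chosen from the outcomes on earlier samples, as in controlled sensing. With the same expected budget, the exponent is then at most $1/(M-1)$.

Appendix F proves Propositions 8 and 9 and these two bounds.

## VI. Conclusion

Generalized eigenvalues govern adaptive as well as fixed dimension reduction. For two zero-mean Gaussian graphs, $k$ adaptive noiseless measurements never reveal more than the coordinates of the $k$ largest and $k$ smallest eigenvalues, and $k+1$ measurements in two rounds reveal exactly that much. For Gaussian trees, one measurement per grafting operation and one final measurement lose nothing. For $M$ zero-mean hypotheses and an expected budget, convex programs give the optimal exponent within a factor of $4$, and exactly in the noisy energy model. We have not treated the optimal exponent under a hard budget for $M\ge3$, or unknown covariance matrices.

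## Appendix A: Proof of Proposition 1

We use induction on the number of measurements. The claim holds at the start because the seed is independent of $\mathbf x$.

Given the seed and $y_1,\dots,y_{j-1}$, the vector $\mathbf a_j$ is a constant. So conditioning on $y_j$ is ordinary Gaussian conditioning. In the noiseless case, it restricts the current density to $\{\mathbf a_j^T\mathbf x=y_j\}$. In the noisy case, it multiplies the density by $\exp\{-(y_j-\mathbf a_j^T\mathbf x)^2/2\}$, which adds $\mathbf a_j\mathbf a_j^T$ to the precision matrix. ∎

## Appendix B: Proof of Proposition 2

If $\nu=1$, then $\mathcal L(0,\nu)$ is the point mass at zero and there is nothing to prove. Otherwise, put
$$c=\tfrac12(1-1/\nu),\qquad c'=\tfrac12(1-1/\nu'),\qquad r=c/c'\in(0,1].$$
Let $g\sim N(0,1)$. Up to additive constants, the two log-likelihood ratios are $c'(g+b)^2$, for some real $b$, and $c'rg^2$. It therefore suffices to write $(g+b)^2$, in law, as $rg^2$ plus an independent variable.

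The ratio of their characteristic functions is
$$\left(\frac{1-2\mathrm ir\theta}{1-2\mathrm i\theta}\right)^{1/2}\exp\frac{\mathrm ib^2\theta}{1-2\mathrm i\theta}
=\exp\int_0^\infty(e^{\mathrm i\theta w}-1)\left[\frac{e^{-w/2}-e^{-w/(2r)}}{2w}+\frac{b^2}4e^{-w/2}\right]dw .$$
The first term follows from Frullani's integral and the second from direct integration. The bracket is nonnegative and integrable, since $0<r\le1$. Hence the ratio is the characteristic function of a compound Poisson variable. ∎

## Appendix C: Proof of Proposition 3

### A. The converse

Fix a scheme with $k$ measurements. All laws below are taken under $H_2$. Write (1) as $\Lambda=\Lambda_{\rm ext}+\Lambda_{\rm mid}$, where the two parts collect the terms with $j\le k$ and $j>k$. They are independent, and $\Lambda_{\rm ext}$ is the log-likelihood ratio of $\mathcal E_k$.

Let $\Lambda_{\mathcal T}$ be the log-likelihood ratio of the transcript. The law of $\mathcal T$ given $\mathbf x$ does not depend on the hypothesis, so the pair $(\mathbf x,\mathcal T)$ has log-likelihood ratio $\Lambda$. Hence $\Lambda-\Lambda_{\mathcal T}$ is the log-likelihood ratio of the two conditional laws of $\mathbf x$ given $\mathcal T$.

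*Step 1: interlacing.* By Proposition 1, these conditional laws are Gaussians on the same affine space. Their precision matrices are $(\Theta_1)_W$ and $(\Theta_2)_W$, and $W$ has codimension at most $k$. In suitable affine coordinates, they are $\prod_l N(m_l,\nu_l)$ and $\prod_lN(0,1)$.

The $\nu_l$ are the min–max values on $W$ of the quotient $\mathbf w^T\Theta_2\mathbf w/\mathbf w^T\Theta_1\mathbf w$. On the whole space, its min–max values are the eigenvalues of $\Sigma_1\Sigma_2^{-1}$. The Courant–Fischer theorem gives two facts:

- If $\alpha_{k+j}>1$, the $j$-th largest $\nu_l$ exists and is at least $\alpha_{k+j}$.
- If $\beta_{k+j}<1$, the $j$-th smallest $\nu_l$ exists and is at most $\beta_{k+j}$.

The first group lies above $1$ and the second below $1$. So each middle eigenvalue different from $1$ is matched with its own $\nu_l$.

*Step 2: splitting.* Apply Proposition 2 to each matched pair, and absorb the unmatched coordinates into the remainder. For every transcript, we obtain a probability measure $\kappa_{\mathcal T}$ such that
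$$\operatorname{Law}(\Lambda-\Lambda_{\mathcal T}\mid\mathcal T)=\operatorname{Law}(\Lambda_{\rm mid})*\kappa_{\mathcal T}.\tag{5}$$

The characteristic function $\varphi$ of $\Lambda_{\rm mid}$ is a phase times a product of factors $(1-2\mathrm ic\theta)^{-1/2}$ with $c$ real. It has no zeros. Dividing by $\varphi$ in (5) shows that $\kappa_{\mathcal T}$ is unique and depends measurably on $\mathcal T$.

Let $\rho$ have conditional law $\kappa_{\mathcal T}$. Both $e^{\Lambda_{\rm mid}}$ and, conditionally on $\mathcal T$, $e^{\Lambda-\Lambda_{\mathcal T}}$ are likelihood ratios of mutually absolutely continuous laws. They have mean one, so (5) gives
$$\mathbb E_2[e^\rho\mid\mathcal T]=1.\tag{6}$$

*Step 3: cancellation.* By independence and by (5),
$$\varphi(\theta)\,\mathbb E_2e^{\mathrm i\theta\Lambda_{\rm ext}}=\mathbb E_2e^{\mathrm i\theta\Lambda}=\varphi(\theta)\,\mathbb E_2e^{\mathrm i\theta(\Lambda_{\mathcal T}+\rho)}.$$
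Since $\varphi$ has no zeros, $\Lambda_{\rm ext}$ has the law of $\Lambda_{\mathcal T}+\rho$. For every convex $\phi$, Jensen's inequality and (6) give
$$\mathbb E_2\phi(e^{\Lambda_{\rm ext}})=\mathbb E_2\phi(e^{\Lambda_{\mathcal T}}e^\rho)\ge\mathbb E_2\phi(e^{\Lambda_{\mathcal T}}).$$
This proves (a).

### B. The two-round scheme

Once $y_1,\dots,y_k$ are known, the last measurement in (2) is linear in $\mathbf x$. Its value is $\sum_{j\le k}(u_j^2-v_j^2)$, which determines $\Lambda_{\rm ext}$.

Thus the transcript is a function of $\mathcal E_k$ that determines the likelihood ratio of $\mathcal E_k$. The two therefore have the same likelihood ratio. This proves (b), and the risk bounds follow from Blackwell's theorem. ∎

## Appendix D: Proofs of Propositions 4 and 5

### A. Proof of Proposition 4

For the stacked vector, each generalized eigenvalue is repeated $t$ times. Its extreme coordinates of order $tN_O$ are therefore $t$ independent copies of $\mathcal E_{N_O}$. The Chernoff information of $\mathcal E_{N_O}$ is the right side of (3), so Proposition 3(a) gives the upper bound.

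Scheme (2), applied to $t-1$ samples, uses $(t-1)N_O+1\le tN_O$ measurements and attains this bound.

Fixed matrices are special adaptive schemes, so $E_{\rm fix}\le E_{\rm ad}$. Each of $\sum_{j\le N_O}c_s(\alpha_j)$ and $\sum_{j\le N_O}c_s(\beta_j)$ is the value of $C_s$ for some fixed matrix. Hence $E_{\rm ad}\le2E_{\rm fix}$.

Finally, take $N=2N_O$ and $\alpha_j=1/\beta_j=e^\epsilon$ for $j\le N_O$. We have $c_s(e^{\pm\epsilon})=s(1-s)\epsilon^2/4+O(\epsilon^3)$. The best fixed matrix keeps $N_O$ of the coordinates [2, Proposition 8]. Thus
$$E_{\rm fix}=N_O\epsilon^2/16+O(\epsilon^3),\qquad E_{\rm ad}=N_O\epsilon^2/8+O(\epsilon^3).\qquad\blacksquare$$

### B. Proof of Proposition 5

For any two Gaussians, $C_s$ is the sum of a mean term, of the form shown in $G_k(s)$, and of the nonnegative terms $c_s(\nu)$ over all generalized eigenvalues. In particular,
$$C_s(\mathbf x)=G_k(s)+C_s^{\rm mid},\qquad C_s^{\rm mid}=\sum_{j>k}[c_s(\alpha_j)+c_s(\beta_j)].$$
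Factoring the joint law of $(\mathbf x,\mathcal T)$ gives
$$e^{-C_s(\mathbf x)}=\mathbb E_2\big[e^{s\Lambda_{\mathcal T}}e^{-C_s(\mathbf x\mid\mathcal T)}\big],\tag{7}$$
where $C_s(\mathbf x\mid\mathcal T)$ is computed between the two conditional laws.

Step 1 of Appendix C does not involve the means, and $c_s(\nu)$ increases as $\nu$ moves away from $1$. Hence $C_s(\mathbf x\mid\mathcal T)\ge C_s^{\rm mid}$, and (7) gives $C_s(\mathcal T)\le G_k(s)$.

For achievability, let $\mathcal T_0$ be the first round of (2). Its $j$-th measurement involves only $z_j^+$ and $z_j^-$. In their span, it leaves unobserved at most the line $u_j=v_j$, on which the two precision forms agree. So the conditional eigenvalues are exactly the middle eigenvalues and some ones.

Let $\Gamma_1,\Gamma_2$ be the conditional covariance matrices of the unobserved coordinates, and let $\mathbf d'$ be their conditional mean difference. Put
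$$\mathbf a=\big((1-s)\Gamma_1+s\Gamma_2\big)^{-1}\mathbf d',\qquad \eta=\tfrac12s(1-s)\,\mathbf a^T\mathbf d'.$$
Then $C_s(\mathbf x\mid\mathcal T_0)=C_s^{\rm mid}+\eta$.

Now measure along $\mathbf a$, which is the linear discriminant of [20]. The two conditional laws of this measurement have mean term exactly $\eta$, so their $C_s$ is at least $\eta$. Applying (7) to $\mathcal T_0$, we get
$$e^{-C_s(\mathcal T)}\le\mathbb E_2\big[e^{s\Lambda_{\mathcal T_0}}e^{-\eta}\big]=e^{-G_k(s)}.\qquad\blacksquare$$

## Appendix E: Proofs of Propositions 6 and 7

Let $\Phi(\mathbf x)=\mathbf x^T(\Theta_2-\Theta_1)\mathbf x$. This form has signature $(n_+,n_-)$ and equals $2\Lambda$ up to a constant.

### A. Proof of Proposition 6

The upper bounds follow from Proposition 3(b), or from reading all coordinates with non-unit eigenvalues.

Suppose that a scheme with $k$ measurements is lossless. We have $e^{\Lambda_{\mathcal T}}=\mathbb E_2[e^\Lambda\mid\mathcal T]$. Equality in Jensen's inequality for $\phi(L)=-\sqrt L$ shows that $\Phi(\mathbf x)$ is almost surely a function of $\mathcal T$. By Proposition 1 and continuity, $\Phi$ is almost surely constant on $\mathbf x+W$. In particular, it vanishes on $W$.

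Exchanging the hypotheses if necessary, assume $n_+\ge n_-$. A subspace on which $\Phi\le0$ has dimension at most $N-n_+$. Since $\dim W\ge N-k$, we get $k\ge n_+$.

If $n_-\ge1$, then $\Phi(\mathbf x)<0$ with positive probability. On this event, $\mathbf x\notin W$ and $\Phi\le0$ on $W+\mathbb R\mathbf x$. Hence $k\ge n_++1$.

For a fixed matrix, $W$ does not depend on $\mathbf x$. Constancy on $\mathbf x+W$ then gives $\mathbf w^T(\Theta_2-\Theta_1)\mathbf x=0$ for all $\mathbf w\in W$ and all $\mathbf x$. Thus $W\subseteq\ker(\Theta_2-\Theta_1)$, and $k\ge n_++n_-$. ∎

### B. Proof of Proposition 7

Consider one operation, with weight $w$, and root the trees before and after it at $p$. Each density is the root marginal times the conditional densities of the other nodes given their parents. Only the factor of node $i$ changes. The precision form therefore changes by
$$\frac{(x_i-wx_q)^2-(x_i-wx_p)^2}{1-w^2}=(x_p-x_q)\,\frac{w(2x_i-wx_p-wx_q)}{1-w^2}.$$

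The form $\Phi$ is the sum of these $m$ changes. After the differences $x_p-x_q$ are measured, $\Phi(\mathbf x)$ is one linear measurement.

If the triples are disjoint and the weights are nonzero, the $2m$ linear forms $x_i-wx_q$ and $x_i-wx_p$ are linearly independent. Then $n_+=n_-=m$, and Proposition 6 applies. ∎

## Appendix F: Proofs of Propositions 8 and 9

For a block of $b$ samples, define $\Delta_{ij}(Q)$ by (4), with $I_b\otimes\Sigma_i$ in place of $\Sigma_i$. For a subspace $V\subseteq\mathbb R^{Nb}$ with $W=V^\perp$, define
$$\Delta_{ij}(V)=bD(\Sigma_i\|\Sigma_j)-D\big([(I_b\otimes\Theta_i)_W]^{-1}\,\|\,[(I_b\otimes\Theta_j)_W]^{-1}\big).$$

When treating $H_i$ in the noiseless model, we transform the samples by $\Sigma_i^{-1/2}$. This does not change the number of measurements. Let $\tilde S=I_b\otimes S_{ij}$, and let $\Pi$ be the orthogonal projection onto $V$. Jacobi's identity $\det(\tilde S^{-1})_W=\det\tilde S_V/\det\tilde S$ gives
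$$2\Delta_{ij}(V)=\operatorname{tr}(\Pi\tilde S^{-1})-\dim V+\ln\det\tilde S_V.\tag{8}$$

### A. Concave upper bounds

The eigenvalues of $\tilde S_V$ are the nonzero eigenvalues of $\tilde S^{1/2}\Pi\tilde S^{1/2}$. Also, $\ln h\le\psi(\tau h)-1-\ln\tau$ and $\psi(0)=0$. So (8) gives
$$2\Delta_{ij}(V)\le f(\tilde S,\Pi,\tau)\qquad\text{for every }\tau>0.\tag{9}$$

In the noisy model, put $\Psi=\Theta_j-\Theta_i$ and $K_s=\Theta_i+s\Psi+Q$. Taylor's formula for $-\ln\det$ shows that the term subtracted in (4) is
$$\tfrac12\int_0^1(1-s)\operatorname{vec}(\Psi)^T(K_s^{-1}\otimes K_s^{-1})\operatorname{vec}(\Psi)\,ds .$$
The map $K\mapsto K^{-1}\otimes K^{-1}$ is matrix convex [17]. Indeed, along $K+\epsilon K^{1/2}FK^{1/2}$ with $F$ symmetric, the coefficient of $\epsilon^2$ is congruent to
$$F^2\otimes I+F\otimes F+I\otimes F^2\succeq0 .$$
Hence $\Delta_{ij}(Q)$ is concave, for every block length.

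### B. The converse

Let $D_{ij}(\mathcal T)$ be the Kullback–Leibler divergence between the laws of the transcript under $H_i$ and $H_j$. By the chain rule,
$$tD(\Sigma_i\|\Sigma_j)=D_{ij}(\mathcal T)+\mathbb E_iD_{ij}(\mathbf x\mid\mathcal T).$$
The conditional laws are Gaussian, and dropping their mean term can only lower their divergence. Hence
$$D_{ij}(\mathcal T)\le\mathbb E_i\Delta_{ij},\tag{10}$$
where $\Delta_{ij}$ is evaluated at $V=\operatorname{span}\{\mathbf a_l\}$ or at $Q=\sum_l\mathbf a_l\mathbf a_l^T$.

Both $\Delta_{ij}(Q)$ and $f(\tilde S,\cdot,\tau)$ are concave. They are unchanged when the sign of any sample is reversed, and they are additive on block-diagonal arguments. Averaging over sign reversals removes the off-diagonal blocks. Jensen's inequality, (9) and (10) therefore give, in the two models,
$$\frac{D_{ij}(\mathcal T)}t\le\inf_\tau\tfrac12f(S_{ij},\bar X,\tau),\qquad \frac{D_{ij}(\mathcal T)}t\le\Delta_{ij}(\bar Q).$$
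Here $\bar X$ and $\bar Q$ are the $H_i$-expectations of the average $N\times N$ diagonal block of $\Pi$ and of $Q$. They satisfy the constraints in Propositions 8 and 9, and they do not depend on $j$.

If the tests have exponent $E>0$, data processing gives
$$D_{ij}(\mathcal T)\ge P_i(\text{decide }i)\ln\frac1{P_j(\text{decide }i)}-\ln2\ge tE-o(t).\tag{11}$$
Also $E\le E_{\rm full}$, because the transcript can be simulated from $\mathbf x$. This proves both upper bounds.

### C. A test attaining the gain $\Delta_{ij}$

A *design* is an $m\times Nb$ matrix $A$ applied to a block of $b$ samples. In the noiseless model, its rows form a basis of a subspace $V$, and its cost is $m/b$ per sample. In the noisy model, $b=1$, $A=Q^{1/2}$, and its cost is $\operatorname{tr}Q$.

Suppose that for each $i$ there is a design within budget such that $\Delta_{ij}/b\ge\gamma>0$ for all $j\ne i$. We show that exponents arbitrarily close to $\min\{E_{\rm full},\gamma\}$ are attainable. Fix a small $\delta>0$ and a large constant $g$.

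*Stage 1.* Measure all coordinates of $\lfloor\sqrt t\rfloor$ samples and form the maximum-likelihood guess $i$. It is correct with probability tending to one.

*Stage 2.* Apply the design for $i$ to $L=\lfloor(1-\delta)t/b\rfloor$ new blocks, obtaining $Y=[\mathbf y_1,\dots,\mathbf y_L]$. In the noisy model, let $\mathbf x_l'$ be block $l$. In the noiseless model, let it be the component of block $l$ in $V^\perp$. Under $H_j$ and given $Y$, these vectors are independent with laws $N(K_j\mathbf y_l,\Gamma_j)$, for fixed matrices $K_j$ and $\Gamma_j\succ0$.

Choose an orthonormal basis $\mathbf o_1,\dots,\mathbf o_m\in\mathbb R^L$ of the row space of $Y$. Measure every coordinate of the $m$ vectors $\sum_lo_{cl}\mathbf x_l'$. In the noisy model, use energy $g$ for each measurement and divide the outcome by $\sqrt g$. The cost of this round does not grow with $t$.

Under $H_j$ and given $Y$, the measured vectors are independent with laws $N(K_jY\mathbf o_c,\Gamma_j')$. Here $\Gamma_j'=\Gamma_j$ in the noiseless model and $\Gamma_j'=\Gamma_j+I/g$ in the noisy model. Since $\sum_cY\mathbf o_c\mathbf o_c^TY^T=YY^T$, the log-likelihood ratio of $H_i$ to $H_j$ for all of Stage 2 is, under $H_i$,
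$$\sum_{l=1}^L\left[\ln\frac{p_i(\mathbf y_l)}{p_j(\mathbf y_l)}+\tfrac12\big\|(\Gamma_j')^{-1/2}(K_i-K_j)\mathbf y_l\big\|^2\right]+O_P(\sqrt L).\tag{12}$$
The summands are independent and identically distributed. By the chain rule, their mean is $\Delta_{ij}$ when $\Gamma_j'=\Gamma_j$. In the noisy model, their mean tends to $\Delta_{ij}$ as $g\to\infty$.

Accept $i$ if this log-likelihood ratio exceeds $t(1-2\delta)\gamma$ for every $j\ne i$. For large $g$, the law of large numbers shows that a correct guess is accepted with probability tending to one. By Markov's inequality for the likelihood ratio, a wrong guess is accepted with probability at most $e^{-t(1-2\delta)\gamma}$.

*Stage 3.* If the guess is not accepted, measure all $Nt$ coordinates, with energy $g$ each in the noisy model. Decide by maximum likelihood from these outcomes. The error contributed by this stage is at most that of always running this last test. Its exponent is $E_{\rm full}$ in the noiseless model, and tends to $E_{\rm full}$ as $g\to\infty$ in the noisy model.

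Stage 3 occurs with probability $o(1)$. The expected cost is therefore at most $(1-\delta)t$ times the budget per sample, plus $o(t)$. Letting $g\to\infty$ and $\delta\to0$ proves the claim. Taking the maximizing $Q$ for each $i$ completes the proof of Proposition 9.

### D. From a matrix $X$ to a subspace

To finish Proposition 8, fix $i$ and a feasible $X$. We construct a subspace within budget whose gain per sample is at least $\frac18\inf_\tau f(S_{ij},X,\tau)$ for every $j\ne i$, up to an arbitrarily small error.

We may assume $X\succ0$. Indeed, $f(S,0,\tau)=0$, and $f(S,I,\tau)\ge0$ by (9). By concavity, replacing $X$ by $(1-\delta)X+\delta(R/N)I$ retains at least a fraction $1-\delta$ of $f$.

Put $r=\frac12\operatorname{tr}X$, $n=Nb$ and $m=\lfloor rb\rfloor$. Let $U$ consist of the first $m$ columns of a uniformly random matrix in $SO(n)$. For an $N\times N$ matrix $K\succ0$, let $F_K=\ln\det\big(U^T(I_b\otimes K)U\big)$. We claim that, in probability as $b\to\infty$,
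$$\frac1b\left[F_K+\ln\binom nm\right]\longrightarrow\inf_{\tau>0}\big[\ln\det(I+\tau K)-r\ln\tau\big].\tag{13}$$

By the Cauchy–Binet formula and symmetry, $\binom nm\mathbb Ee^{F_K}$ equals $\sigma_m$, the $m$-th elementary symmetric function of the eigenvalues of $I_b\otimes K$. The ratio $\sigma_m\tau^m/\det(I+\tau K)^b$ is the probability that a sum of $n$ independent Bernoulli variables equals $m$. Their parameters are $\tau\lambda/(1+\tau\lambda)$, where $\lambda$ runs over those eigenvalues.

Choose $\tau$ so that the sum has mean $m$. An integer mean of such a sum is a mode [21], so the probability lies between $1/(n+1)$ and $1$. As $b\to\infty$, this $\tau$ tends to the minimizer in (13). This proves (13) with $\ln\mathbb Ee^{F_K}$ in place of $F_K$.

Next we use concentration on $SO(n)$ [22, Chapter 5]. If the gradient of a smooth function $F$ has Frobenius norm at most $L_0$, and $n\ge3$, then
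$$\mathbb Ee^{\theta(F-\mathbb EF)}\le e^{c\theta^2L_0^2/n}$$
for all real $\theta$, with an absolute constant $c$. The gradient of $F_K$ is $2(I_b\otimes K)U[U^T(I_b\otimes K)U]^{-1}$, whose norm is at most $2\sqrt m\,\|K\|\|K^{-1}\|$. Hence $F_K-\ln\mathbb Ee^{F_K}=O_P(1)$, and (13) follows.

Now let $Z=X(2I-X)^{-1}$, and let $V$ be the column space of $(I_b\otimes Z^{1/2})U$. Its dimension is $m\le Rb$. For $T\succ0$,
$$\ln\det(I_b\otimes T)_V=F_{Z^{1/2}TZ^{1/2}}-F_Z .$$
For $K=Z$, the minimizer in (13) is $\tau=1$, because $\operatorname{tr}Z(I+Z)^{-1}=r$. Since $(I+Z)^{-1}=I-X/2$, we obtain
$$\frac1b\ln\det(I_b\otimes T)_V\longrightarrow \ell(T):=\inf_{\tau>0}\left[\ln\det\Big(I-\frac X2+\frac\tau2X^{1/2}TX^{1/2}\Big)-r\ln\tau\right].\tag{14}$$

We also need the trace term in (8). If $J^TJ=I$ and $G\succ0$, concavity of the logarithm gives $\ln\det(J^TGJ)\ge\operatorname{tr}J^T(\ln G)J$. Take $G=\operatorname{diag}(I,\tau T)$, and let $J$ stack $(I-X/2)^{1/2}$ on $(X/2)^{1/2}$. This gives $\ell(T)\ge\frac12\operatorname{tr}(X\ln T)$.

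Write $S=S_{ij}$. For $\epsilon>0$,
$$\operatorname{tr}(\Pi\tilde S^{-1})\ge\epsilon^{-1}\ln\det\big(I_b\otimes(I+\epsilon S^{-1})\big)_V .$$
Apply (14) and the lower bound on $\ell$, and take $\epsilon$ small. Together with (8), this shows that for every $\delta>0$, with probability tending to one,
$$\frac{2\Delta_{ij}(V)}b\ge\tfrac12\operatorname{tr}(XS^{-1})-r+\ell(S)-\delta .\tag{15}$$
There are finitely many $j$. So for large $b$, one subspace $V$ satisfies (15) for all of them.

### E. The factor $4$

It remains to prove
$$4\left[\tfrac12\operatorname{tr}(XS^{-1})-r+\ell(S)\right]\ge\inf_\tau f(S,X,\tau).\tag{16}$$
We compare the two sides at the same $\tau$. With $H=\tau X^{1/2}SX^{1/2}$, their difference is
$$\tau\operatorname{tr}(X^2H^{-1})-(\ln\tau)\operatorname{tr}X+4\ln\det\Big(I+\frac{H-X}2\Big)-\operatorname{tr}\psi(H).\tag{17}$$

Let $(x_p,\mathbf u_p)$ and $(h_q,\mathbf v_q)$ be orthonormal eigensystems of $X$ and $H$. Put $\omega_{pq}=(\mathbf u_p^T\mathbf v_q)^2$ and $d_{pq}=1+(h_q-x_p)/2>0$. The matrix $(\omega_{pq})$ is doubly stochastic. We first show that
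$$\ln\det\Big(I+\frac{H-X}2\Big)\ge\sum_{p,q}\omega_{pq}\ln d_{pq}.\tag{18}$$

For $z\ge0$, let $G=\big((1+z)I+(H-X)/2\big)^{-1}$ and $g_{pq}=\mathbf u_p^TG\mathbf v_q$. Completing the square in each term gives
$$\sum_{p,q}\frac{\omega_{pq}}{d_{pq}+z}\ge\sum_{p,q}\left[2(\mathbf u_p^T\mathbf v_q)g_{pq}-(d_{pq}+z)g_{pq}^2\right]=2\operatorname{tr}G-\operatorname{tr}(GG^{-1}G)=\operatorname{tr}G .$$
Integrating with $\ln d=\int_0^\infty[(1+z)^{-1}-(d+z)^{-1}]\,dz$ proves (18).

The other terms of (17) are exactly $\omega$-weighted sums of their scalar versions. Also, $\tau x/h-\ln\tau\ge1+\ln(x/h)$. Hence (17) is at least $\sum_{p,q}\omega_{pq}\,\xi(x_p,h_q)$, where
$$\xi(x,h)=x+x\ln\frac xh+4\ln\Big(1+\frac{h-x}2\Big)-\psi(h),\qquad 0<x\le1,\ h>0 .$$
We have $\xi(x,x)=0$ and
$$h(2+h-x)\,\frac{\partial\xi}{\partial h}=\begin{cases}(h-x)(2-h-x),&h\le1,\\ (3-x)(h-1)+(1-x)^2,&h\ge1.\end{cases}$$
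So $\xi$ decreases for $h<x$ and increases for $h>x$. Therefore $\xi\ge0$, which proves (16).

By (15) and (16), Part C applies with every $\gamma<E^*(R)/4$. This proves Proposition 8. ∎

### F. The example of Section V

Use the design $A=\mathbf e_1^T$ for every $i$. The outcome is $N(0,1)$ under all hypotheses. We have $K_1=\mathbf 0$, $K_j=\mathbf e_j/2$ for $j\ge2$, and $\Gamma_j\preceq I$. By the formula for $\Delta_{ij}$ as the mean of a summand in (12), $\Delta_{ij}\ge1/8$.

For $j\ge2$ and $i\ne j$, nodes $1$ and $j$ have correlation $1/2$ under $H_j$ and $0$ under $H_i$. Computing $C_{1/2}$ on these two nodes gives
$$E_{\rm full}\ge\tfrac12\ln\frac{15/16}{\sqrt{3/4}}>0.039 .$$
Part C now gives $E_{\rm dim}(1)\ge0.039$.

Next, suppose that a fresh sample is measured in one round on a subspace $V$, with projection $\Pi$. The eigenvalues $\nu$ of $(\Sigma_j)_V$ are at least $1/2$, so $\frac12(1/\nu-1+\ln\nu)\le(\nu-1)^2$. The contribution of this sample to $D_{1j}(\mathcal T)$ is therefore at most the $H_1$-expectation of
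$$\|\Pi(\Sigma_j-I)\Pi\|_F^2\le\|\Pi\mathbf e_j\|^2 .$$
The sum of the right side over $j\ge2$ is at most $\dim V$. By the chain rule and the budget, $\sum_{j\ge2}D_{1j}(\mathcal T)\le t$. Inequality (11) then bounds the exponent by $1/(M-1)$. ∎
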